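\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Logarithmic Cost of Topology Changes\\ in Template-Based Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template-based reconstruction compensates for missing data by deforming a known image, and the deformation energy is expected to prevent the creation of new structures.
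We show that it does so only in a logarithmic sense.
In dimension $d\ge2$ and for LDDMM norms of any finite order, every target $U$ built from the gray values of the template is reached up to an $L^2$ error $\eps$ by a velocity field of norm $O(\log((2+\TV(U))/\eps))$, whatever its topology.
This order is optimal.
For fixed $\eps$, the logarithmic bound persists for volume-preserving deformations: incompressible flows with uniformly $C^k$ velocity can rearrange any pattern of $n^d$ pixels in time $O(\log n)$.
We then consider tomographic data with white noise and Lipschitz templates.
Here, the LDDMM model converges at best logarithmically, and a model with a source term can converge polynomially only if its deformation vanishes.
An exponential penalty restores polynomial rates for the projections, and no subexponential one does.
\end{abstract}

\section{Introduction}\label{sec:intro}
If only a few projections are measured, computed tomography has to rely on prior knowledge.
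Template-based methods take it from an earlier image $T$ and search for the reconstruction among the deformations of $T$ \cite{CO18,LNOS20}.
Since a diffeomorphism creates neither components nor holes, a source term is added when the topology may have changed \cite{GCO20,NT21}.
The deformation should then account for the known structures and the source for the new ones.
This presupposes that new structures are expensive for the deformation.
In this paper, we determine how expensive they are.

\paragraph{Indirect image matching}
Let $V$ be a space of vector fields on a domain $\Omega\subset\R^d$.
In Large Deformation Diffeomorphic Metric Mapping (LDDMM), a velocity $v\in\V\coloneqq L^2([0,1],V)$ generates a flow by $\partial_t\varphi=v(t,\varphi)$ and $\varphi(0,x)=x$.
We write $\psi_v\coloneqq\varphi(1,\cdot)^{-1}$.
Given an operator $K$ and noisy data $g\approx KU$ of an unknown target $U$, Neumayer and Topalovic \cite{NT21} reconstruct $U$ as $R_{v,z}\coloneqq T\circ\psi_v+z$, where $(v,z)$ solves
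\begin{equation}\label{eq:model}
\min_{v,z}\ \tfrac12\|KR_{v,z}-g\|^2+\tfrac{\lambda_1}2\|v\|_\V^2+\lambda_2\TV(z)
\end{equation}
and $V=H^3_0(\Omega,\R^2)$.
The constraint $z=0$ gives the source-free model of \cite{CO18,LNOS20}.
Existence, stability and convergence for vanishing noise are studied in \cite{NT21}, and the intended separation of deformation and source is observed numerically.
Neither rates nor the cost of imitating a source by a deformation are determined there.

\paragraph{Approximation by flows}
For $d\ge2$, Brenier and Gangbo \cite{BG03} proved that general maps are $L^p$ limits of diffeomorphisms, also within the volume-preserving class.
Hence, topology is no obstruction to approximate matching, and the question is a quantitative one.
Density results and the required flow time have also been studied for continuous-depth neural networks \cite{CLLS26,LLS23}.

The closest quantitative results come from fluid mixing.
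Yao and Zlato\v s \cite[Thm.~1.6]{YZ17} move a planar set of scale $1/n$ onto a rectangle, up to a fixed error, by an incompressible flow with $\|\nabla v(t)\|_{L^p}\le1$ in time $O((\log n)^{2-1/p})$.
Their flows act inside smaller and smaller cells, which is efficient when just one derivative is penalized.
Turning a cell of size $1/n$, however, costs $n^{k-1}$ in $C^k$.
Indeed, cellular flows mix at most polynomially fast under a bound on more than one derivative \cite{CS17}, and this is the regime of LDDMM.
Smooth exponentially mixing flows exist \cite{BBP22}, but they do not allow one to prescribe the final pattern.

\paragraph{Contributions}
Suppose that the norm of $V$ involves finitely many derivatives.
We prove that every target $U$ that uses the gray values of $T$ and agrees with $T$ outside a cube $Q\Subset\Omega$ admits a velocity with
\begin{equation}\label{eq:main}
\|T\circ\psi_v-U\|_{L^2}\le\eps,\qquad \|v\|_\V\le C\log\frac{2+\TV(U)}{\eps}
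\end{equation}
(Theorem~\ref{thm:main}).
The constant is independent of $U$, and the dependence on each of $\eps$ and $\TV(U)$ is optimal.
Thus, even a random pattern of $n^d$ pixels costs only $O(\log n)$.

The proof of \eqref{eq:main} compresses volume heavily, so one might hope that a constraint on the Jacobian removes the phenomenon.
This is not the case.
By a different construction, we show that incompressible flows rearrange any pattern of $n^d$ pixels, up to a fixed error, at the optimal cost $O(\log n)$ in every $C^k$ (Theorem~\ref{thm:rearr}).
To our knowledge, no logarithmic bound for general targets was known for $k>1$, with or without the volume constraint.

Finally, we apply these bounds to \eqref{eq:model} with independent Gaussian noise on $N$ detector bins per angle; for earlier work on diffeomorphic matching under random noise, see \cite{BGL09,TMM18}.
Unless $\lambda_1\gtrsim(\log N)^{-2}$, every global minimizer fits the noise and stays away from $U$.
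For Lipschitz templates, it follows that no choice of $\lambda_1,\lambda_2$ and no regularizer for $z$ combines a polynomial convergence rate with a non-vanishing deformation (Theorem~\ref{thm:nogo}).
Replacing $\|v\|_\V^2$ by $e^{\beta\|v\|_\V}-1$ removes this defect.

Several ingredients are borrowed.
Amplifying a small perturbation by conjugation is standard in the study of distortion in transformation groups \cite{CF06}.
Encoding a cell in a single coordinate goes back to Kolmogorov's superposition theorem, and a related encoding with ill-conditioned coupling layers appears in \cite{KMR21}.
Lemma~\ref{lem:island} is a version of the construction of Berger and Turaev \cite[Sec.~3]{BT19}, which builds on \cite{Kat79}.
Using the fine position of a point as memory is in the spirit of \cite{Moo91}, and Lemma~\ref{lem:group} is in the spirit of \cite{Bar89}.

\paragraph{Outline}
Section~\ref{sec:prelim} collects the required facts on flows and the total variation.
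The bound \eqref{eq:main} and its optimality are proved in Section~\ref{sec:approx}, and volume-preserving deformations are treated in Section~\ref{sec:volume}.
Section~\ref{sec:noise} contains the consequences for noisy data, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded Lipschitz domain and $Q$ is an open cube with $\overline Q\subset\Omega$.
Splitting each edge of $Q$ into $n$ equal parts gives the \emph{$n$-cells}.
Rescaling only affects constants, so we normalize $Q$ as convenient.
The constants $c,C>0$ may change from line to line.

\paragraph{Diffeomorphisms}
We assume that $V$ is a Hilbert space with $C_c^\infty(\Omega,\R^d)\subset V\hookrightarrow C^1_0(\Omega,\R^d)$ and that, for some $k\in\N$,
\begin{equation}\label{eq:order}
\|w\|_V\le C\|w\|_{C^k}\qquad\text{for all }w\in C_c^\infty(\Omega,\R^d).
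\end{equation}
This covers $V=H_0^s(\Omega,\R^d)$ for every $s>1+d/2$.
Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\Lip(\psi_v^{\pm1})\le e^{C\|v\|_\V},\qquad \|\psi_v-\psi_w\|_\infty\le Ce^{C\|v\|_\V}\|v-w\|_\V.
\end{equation}
The \emph{cost} of a diffeomorphism $\psi$ is
\[
\ell(\psi)\coloneqq\inf\Bigl\{\int_0^1\|v(t)\|_{C^k}\dx t\;:\;v\in C_c^\infty([0,1]\times\Omega,\R^d),\ \psi_v=\psi\Bigr\}.
\]
We define $\ell_0$ in the same way with divergence-free fields supported in $Q$.
Reversal and concatenation of flows show that $\ell(\psi^{-1})=\ell(\psi)$ and $\ell(\psi\circ\psi')\le\ell(\psi)+\ell(\psi')$.
After a change of time, \eqref{eq:order} yields $\psi=\psi_v$ for some $v$ with $\|v\|_\V\le C(1+\ell(\psi))$.
The same holds for $\ell_0$, with $v$ divergence-free.

\paragraph{Total variation}
Let $f\in\BV(\Omega)$, and let $\bar f$ be equal to the mean of $f$ on each $n$-cell.
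The Poincar\'e inequality and the change of variables in $\BV$ \cite{AFP00} give
\begin{equation}\label{eq:tv}
\|f-\bar f\|_{L^1(Q)}\le C\TV(f)/n,\qquad \TV(f\circ\psi_v)\le e^{C\|v\|_\V}\TV(f).
\end{equation}
Templates and targets take values in $[0,1]$, so that their squared $L^2$ distance is at most their $L^1$ distance.

\section{Approximation Properties}\label{sec:approx}
\paragraph{General case}
Let $Q=(-1,1)^d$ and $Q'=[-\frac12,\frac12]^d$.
A deformation cannot create new gray values.
Accordingly, we make the following assumptions:
\begin{enumerate}
\item There are a set $G\subset[0,1]$ and a constant $L_T$ such that every $\gamma\in G$ has a point $p_\gamma\in\overline Q$ with $|T(x)-\gamma|\le L_T|x-p_\gamma|$ for almost all $x\in Q$.
\item The target $U$ is \emph{admissible}, i.e., $U\in\BV(\Omega)$, $U(x)\in G$ for almost all $x\in Q$, and $U=T$ outside $Q$.
\end{enumerate}
If $T$ is Lipschitz, we can take $G=T(\overline Q)$.
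If $T$ has finitely many values, as the Shepp--Logan phantom does, $G$ can consist of all values taken on open subsets of $Q$.

First, we observe that a shear with a very rough profile is cheap.

\begin{lemma}[Overwriting a coordinate]\label{lem:over}
Let $M\ge2$ and $\rho\in[1/M,1/2]$.
Let $f$ be a smooth function on $\R^d$ that is independent of $x_j$, with $|f|\le\frac14$ and $\|f\|_{C^k}\le M$.
Then there is a diffeomorphism of cost at most $C\log M$ that is the identity outside $Q$ and, on $Q'$, replaces $x_j$ by $\rho x_j+f(x)$ and keeps the other coordinates.
In particular, it maps $Q'$ into $Q'$.
\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty(Q)$ with $\chi=1$ on $Q'$.
Follow the field $-\chi x_je_j$ for time $\log(M/\rho)$, then $\chi fe_j/M$ for time one, and then $\chi x_je_j$ for time $\log M$.
All three fields have $C^k$ norm at most $C$.
Trajectories starting in $Q'$ remain there, and their $j$th coordinate changes as
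\[
x_j\mapsto\rho x_j/M\mapsto(\rho x_j+f(x))/M\mapsto\rho x_j+f(x).\qedhere
\]
\end{proof}

Next, we show that $d+1$ such steps send a family of boxes to arbitrary positions.

\begin{lemma}\label{lem:boxes}
Let $I_1,\dots,I_n\subset[-\frac12,\frac12]$ be compact intervals with mutual distances at least $\eta\in(0,\frac12]$.
For $\alpha\in\{1,\dots,n\}^d$, let $I_\alpha=\prod_jI_{\alpha_j}$ and $p_\alpha\in[-\frac18,\frac18]^d$.
Then there is a diffeomorphism $\Phi$, equal to the identity outside $Q$, with $\ell(\Phi)\le C\log(1/\eta)$ and $|\Phi-p_\alpha|_\infty\le\eta$ on each $I_\alpha$.
\end{lemma}
\begin{proof}
By mollification, constants in $[-\frac14,\frac14]$ prescribed on sets with mutual distances at least $\delta\le1$ extend to a smooth function with $|f|\le\frac14$ and $\|f\|_{C^k}\le C\delta^{-k}$.
As $n\le2/\eta$, each application of Lemma~\ref{lem:over} below has $M\le\eta^{-C}$.

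Put $\rho=n^{1-d}/8$ and number the boxes in the first $d-1$ variables by $i=0,\dots,n^{d-1}-1$.
Overwrite $x_d$ with factor $\rho$ and with $f=2\rho i$ on the $i$th box.
The last coordinates of the images of the $I_\alpha$ then lie in intervals $J_\alpha$ with mutual distances at least $\rho\eta$.

Put $\rho'=\eta n^{-d}/16$.
Moving the first coordinate of each $p_\alpha$ by at most $\eta/4$, we obtain points $p'_\alpha$ whose first coordinates are distinct multiples of $2\rho'$.
For $j=1,\dots,d-1$, overwrite $x_j$ with factor $\rho'$ and a function of $x_d$ that equals $p'_{\alpha,j}$ on $J_\alpha$.
Now, the first coordinates of different boxes are at least $\rho'$ apart.
Hence, we can overwrite $x_d$ with factor $\rho'$ and a function of $x_1$ that equals $p'_{\alpha,d}$ on the image of $I_\alpha$.
The final error in each coordinate is at most $\eta/4+\rho'/2\le\eta$.
\end{proof}

\begin{theorem}[Logarithmic cost]\label{thm:main}
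There is a constant $C$, depending only on $\Omega$, $Q$, $V$ and $L_T$, such that for every admissible $U$ and every $\eps\in(0,\frac12]$ some $v\in\V$ satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
Let $n=\lceil C_1(2+\TV(U))/\eps^2\rceil$ and $\delta=\eps^2/(C_1n)$ with a large constant $C_1$.
In each $n$-cell $Q_\alpha$, choose a value $\gamma_\alpha\in G$ that $U$ takes at a point where $|U-\bar U|$ is at most its mean over $Q_\alpha$.
By \eqref{eq:tv},
\[
\sum_\alpha\int_{Q_\alpha}|U-\gamma_\alpha|\dx x\le C\TV(U)/n.
\]
Choose $p_\alpha\in[-1+\delta,1-\delta]^d$ with $|p_\alpha-p_{\gamma_\alpha}|_\infty\le\delta$.
Let $Q_\alpha^\delta$ consist of the points of $Q_\alpha$ at distance at least $\delta$ from $\partial Q_\alpha$.
These boxes cover $Q$ up to measure $Cn\delta$.

Fix a field in $C_c^\infty(\Omega,\R^d)$ that equals $-(\sin\pi x_j)_{j=1}^d$ on $\overline Q$, and let $S$ be its flow at time $\tau$.
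Then $S$ preserves $Q$ and acts there on each coordinate separately, multiplying $\tan(\pi x_j/2)$ by $e^{-\pi\tau}$.
For $\tau=C\log(1/\delta)$, it maps $[-1+\delta,1-\delta]^d$ into $[-\frac18,\frac18]^d$.
Both $S$ and $S^{-1}$ are $e^{\pi\tau}$-Lipschitz on $Q$.
Apply Lemma~\ref{lem:boxes} to the boxes $S(Q_\alpha^\delta)$ and the points $S(p_\alpha)$ with $\eta=\delta e^{-\pi\tau}$.
The map $\psi=S^{-1}\circ\Phi\circ S$ is the identity outside $Q$, has cost at most $C\log(1/\delta)$, and satisfies $|\psi-p_{\gamma_\alpha}|_\infty\le2\delta$ on $Q^\delta_\alpha$.
Therefore,
\[
\|T\circ\psi-U\|_{L^1}\le C\bigl(L_T\delta+n\delta+\TV(U)/n\bigr)\le\eps^2
\]
if $C_1$ is large enough.
\end{proof}

\paragraph{Optimality}
A single new component already requires the term $\log(1/\eps)$ in \eqref{eq:main}, and a checkerboard requires the term $\log\TV(U)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
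Write $\eps=\|T\circ\psi_v-U\|_{L^2}$.
\begin{enumerate}
\item[(i)] Let $\{T>\gamma\}$ be a union of $m$ connected Lipschitz domains $A_i$.
Let $\{U>\gamma\}$ be a union of $m+1$ sets $B_j$ with positive measures and positive mutual distances, and let $\inf|U-\gamma|>0$.
Then $\|v\|_\V\ge c\log(1/\eps)-C$ for all $v\in\V$.
\item[(ii)] Let $T\in\BV(\Omega)$, and let $U$ alternate between two fixed distinct values on the $n$-cells.
If $\eps\le c$, then $\|v\|_\V\ge c\log n-C$, with constants independent of $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\varphi=\psi_v^{-1}$ and $L=\|v\|_\V$.
We may assume that $\eps$ is small.
The sets $\bigcup_i\varphi(A_i)$ and $B=\bigcup_jB_j$ differ by measure at most $C\eps^2$.
By the pigeonhole principle, some $\varphi(A_i)$ meets two of the $B_j$, say $B_1$ and $B_2$, in measure at least $c$.
Fix a Lipschitz function $u$ that is one near $B_1$ and zero near the other $B_j$.
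By \eqref{eq:gronwall}, $u\circ\varphi$ takes each of the values $0$ and $1$ on a subset of $A_i$ of measure at least $ce^{-CL}$.
The Poincar\'e inequality on $A_i$ gives
\[
ce^{-CL}\le\int_{A_i}|\nabla(u\circ\varphi)|\dx x\le Ce^{CL}|\varphi(A_i)\setminus B|\le Ce^{CL}\eps^2.
\]

(ii) For $n\ge2$, a shift by one cell changes $U$ by at least a fixed amount in $L^1$ on the part of $Q$ that remains in $Q$.
For small $\eps$, the same holds for $T\circ\psi_v$.
Hence, $\TV(T\circ\psi_v)\ge cn$, and \eqref{eq:tv} gives the claim.
\end{proof}

\begin{remark}\label{rem:smooth}
Condition \eqref{eq:order} cannot be dropped.
Suppose that $V$ embeds into $C_0^k$ for every $k$, and that $T$ is Lipschitz and not constant on $Q$.
If $\|v\|_\V\le L\in\N$, then $\psi_v$ is a composition of $L$ flow maps with $\int\|v\|_V\dx t\le1$.
These have a common Lipschitz constant $C_1\ge2$ and form a bounded subset of $C^k$.
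Thus, they admit a uniform $\delta$-net with at most $\exp(C_k\delta^{-d/k})$ elements \cite{KT59}.
Taking $\delta=cC_1^{-L}$, we cover the images $T\circ\psi_v$ by $\exp(C_k'LC_1^{dL/k})$ balls of any fixed radius.
For $L\le C\log n$ and large $k$, this number is $\exp(o(n^d))$.
Since there are $\exp(cn^d)$ two-valued pixel patterns with mutual $L^2$ distances at least $c$, the bound \eqref{eq:main} fails.
\end{remark}

\section{Volume-Preserving Deformations}\label{sec:volume}
Without compression, a coordinate cannot be overwritten.
Instead, we use a hyperbolic map to amplify small perturbations, and we obtain reversible operations on a finite set of states.
The main point is that the number of operations needed for a rearrangement does not depend on the resolution.
In this section, $Q=(0,1)^d$.

\subsection{A linear map inside the square}
Let $\T=\R^2/\Z^2$, let $O=\frac12\Z^2/\Z^2$ be the fixed point set of $y\mapsto-y$, and let
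\[
A=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
\]
This matrix has the eigenvalues $\Lambda^{\pm1}$ with $\Lambda=3+2\sqrt2$, and it fixes each point of $O$.

\begin{lemma}[{cf.\ \cite[Sec.~3]{BT19}}]\label{lem:island}
For every $\kappa>0$, there are an open set $D\Subset(0,1)^2$ with $|D|\ge1-\kappa$, a smooth map $\Pi\colon\T\setminus O\to D$, and a diffeomorphism $\Psi$ of $(0,1)^2$ with the following properties:
\begin{enumerate}
\item[(i)] $\Pi$ has constant Jacobian and induces a diffeomorphism $(\T\setminus O)/{\pm}\to D$.
The derivatives of any fixed order of $\Pi$ at $y$, and of its local inverses at $\Pi(y)$, are at most $C\dist(y,O)^{-C}$.
\item[(ii)] $\Psi$ is generated by a smooth, compactly supported, divergence-free field, and $\Psi\circ\Pi=\Pi\circ A$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quotient $S=(\T\setminus O)/{\pm}$ is a sphere with four punctures and area $\frac12$.
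Let $(r,\theta)$ be polar coordinates around a point of $O$.
Then $I=r^2/4$ and $\vartheta=2\theta$ are coordinates near the corresponding puncture, and the area form is $\mathrm dI\wedge\mathrm d\vartheta$.
Since $\log A$ has trace zero, $A$ is locally the time-one map of a quadratic Hamiltonian.
This Hamiltonian has the form $Ih(\vartheta)$ with $h$ smooth.

At each puncture, extend the coordinates to $I\ge-s$ and collapse $\{I=-s\}$ to a point, using $\sqrt{2(I+s)}$ as polar radius.
This attaches four discs of area $2\pi s$ and yields a sphere $\Sigma$ with a smooth area form.
On the discs, extend $A$ by the time-one map of $\beta(I)Ih(\vartheta)$, where $\beta$ is smooth, equals one near $0$ and vanishes near $-s$.
The circles $\{I=0\}$ are invariant, and on both sides of them the map is locally the time-one map of $Ih(\vartheta)$.
Hence, we obtain a smooth area-preserving diffeomorphism of $\Sigma$ that is the identity near the four centers.

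Remove one center.
By \cite{GS79}, any two area forms of equal finite mass on an open disc are diffeomorphic.
Thus, we can identify the remainder with $(0,1)^2$ by a map with constant Jacobian.
This defines $\Pi$, the image $D$ of $S$, and $\Psi$, and we have $|D|\ge1-\kappa$ for small $s$.
The identification is smooth near the compact closure of $S$, so the derivative bounds follow from those for the coordinates $(I,\vartheta)$.
Finally, by the theorems of Smale and Moser \cite{Mos65,Sma59}, every compactly supported area-preserving diffeomorphism of an open disc is smoothly isotopic to the identity through such maps.
This proves (ii).
\end{proof}

We write points of $Q$ as $(x',\zeta)\in(0,1)^2\times(0,1)^{d-2}$ and put $Z=[\kappa,1-\kappa]^{d-2}$.
For $d=2$, everything that refers to $\zeta$ is omitted.
We extend $\Psi$ to $Q$ by multiplying its field by a cutoff in $\zeta$ that equals one on $Z$, so that $\ell_0(\Psi)<\infty$.

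Let $H(y,\zeta)$ be smooth, even in $y$, and compactly supported in $(\T\setminus O)\times(0,1)^{d-2}$.
Via $\Pi$, the field $(\nabla_y^\perp H,0)$ descends to a compactly supported divergence-free field on $Q$.
All maps below are compositions of such flows and of $\Psi^{\pm1}$.
We describe them by their lifts to $\T\times Z$, which preserve $\zeta$ and the Lebesgue measure.

\subsection{Gates}
Let $q\ge4$ be even, and let $N\ge n$ be a multiple of $q$.
Denote by $\mathcal A$ and $\mathcal B$ the sets of squares of the $q\times q$ and the $N\times N$ grid on $\T$, where we identify squares with their centers.
Let $\mathcal A^+$ and $\mathcal B^+$ consist of the squares in the half $0<y_2<\frac12$, and let $\mathcal C$ be the set of $n$-cells of $(0,1)^{d-2}$.
Given $m\in\N$, the \emph{state} of $(y,\zeta)$ is the triple $s(y,\zeta)=(a,b,e)\in\mathcal A\times\mathcal B\times\mathcal C$ with
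\[
y\in a,\qquad A^my\in b,\qquad\zeta\in e.
\]
A \emph{gate} is a permutation of the states of one of the following types:
\begin{enumerate}
\item[(G1)] $(a,b,e)\mapsto(a,b+f(a,e),e)$, where $f$ has values in $N^{-1}\Z^2/\Z^2$ and is odd in $a$;
\item[(G2)] $(a,b,e)\mapsto(a+g(b,e),b,e)$, where $g$ has values in $q^{-1}\Z^2/\Z^2$ and is odd in $b$;
\item[(G3)] $(a,b,e)\mapsto(\Theta a,b,e)$, where $\Theta$ exchanges two adjacent squares of $\mathcal A^+$, exchanges their negatives, and fixes all other squares.
\end{enumerate}
All gates commute with $(a,b,e)\mapsto(-a,-b,e)$.

\begin{lemma}[Realization of gates]\label{lem:gates}
For every $\delta\in(0,1)$, there is $C=C(d,k,\kappa,q,\delta)$ such that the following holds with some $m\le C\log N$.
For each gate $\pi$, there is a map $\psi$ with $\ell_0(\psi)\le C\log N$ and $s\circ\psi=\pi\circ s$ on $\T\times Z$ outside a set of measure $\delta$.
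Moreover, for uniformly distributed $y\in\T$, the law of $(a,b)$ has $\ell^1$ distance at most $\delta$ from the uniform law.
\end{lemma}
\begin{proof}
Let $m=2j$ and $\eta=\delta/(C_0N)$, where $C_0=C_0(d)$ is large.
For each $t\in\T$, there is $w\in\R^2$ with
\begin{equation}\label{eq:homoclinic}
|w|\le2\Lambda^{-j},\qquad\dist_\T(A^mw,t)\le2\Lambda^{-j}.
\end{equation}
Indeed, write a representative of $A^{-j}t$ in $[0,1]^2$ as an orthogonal sum $u^++u^-$ with $Au^\pm=\Lambda^{\pm1}u^\pm$.
Then $w=\Lambda^{-j}u^+$ satisfies $A^mw=t-\Lambda^{-j}u^-$ in $\T$.
The same statement holds for $A^{-1}$ in place of $A$.

\emph{Type (G1).}
Choose $w_{a,e}$ by \eqref{eq:homoclinic} for $t=f(a,e)$, such that $w_{-a,e}=-w_{a,e}$.
On $a\times e$, let $H$ be the affine function of $y$ that vanishes at the center of $a$ and has $\nabla_y^\perp H=w_{a,e}$, multiplied by a cutoff.
The cutoff vanishes within distance $\eta$ of the boundary of $a\times e$, equals one beyond distance $2\eta$, and has $C^{k+1}$ norm at most $C\eta^{-k-1}$.
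With symmetric cutoffs, $H$ is even.
As $O$ consists of grid vertices, Lemma~\ref{lem:island} bounds the $C^k$ norm of the resulting field on $Q$ by $C\eta^{-C}\Lambda^{-j}$.
We fix $j\le C\log N$ such that this bound is at most one and $2\Lambda^{-j}\le\eta$.

The time-one map translates $y$ by $w_{a,e}$ at all points farther than $3\eta$ from the boundary of $a\times e$.
By \eqref{eq:homoclinic}, it changes their state as required, unless $A^my$ is within $\eta$ of the lines of the $N\times N$ grid.
The exceptional set has measure at most $C(d)N\eta\le\delta/2$.

\emph{Type (G2).}
In the variable $y'=A^my$, the state is given by $y'\in b$ and $A^{-m}y'\in a$.
We apply the previous construction with $A^{-1}$ and with the roles of the two grids exchanged, and conjugate the result by $\Psi^m$.
The cost is at most $2m\ell_0(\Psi)+1$.

\emph{Type (G3).}
As in \cite{YZ17}, we use half turns of rectangles.
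On $(0,l_1)\times(0,l_2)$, put $F(y)=\sin(\pi y_1/l_1)\sin(\pi y_2/l_2)$.
The level sets $\{F=h\}$, $0<h<1$, are closed orbits of $\nabla^\perp F$ with a smooth period $p(h)$.
The reflection in the center commutes with this flow, so it advances each orbit by half a period.
Let $\chi\in C_c^\infty(0,1)$.
The field $\frac12\chi(F)p(F)\nabla^\perp F$ has a compactly supported Hamiltonian, and its time-one map equals the reflection wherever $\chi(F)=1$.
The remaining set can be made arbitrarily small.

Reflecting the union of two adjacent squares and then each square separately exchanges them by translations.
We extend the Hamiltonians evenly and cut them off in $\zeta$ outside $Z$.
This gives a map of cost $C$, independent of $N$ and $m$, that translates $y\in a$ by $\Theta a-a$ outside a set of measure $\delta/2$.
It changes $b$ by exactly $A^m(\Theta a-a)\in N^{-1}\Z^2/\Z^2$.
This is an odd function of $\Theta a$, so a gate of type (G1) undoes it.

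\emph{The law of $(a,b)$.}
Let $t$ and $t'$ be vectors of the two grids.
Choose $w$ by \eqref{eq:homoclinic} for $A$ and $t'$, and $w'$ for $A^{-1}$ and $t$.
The translation of $\T$ by $w+A^{-m}w'$ adds $(t,t')$ to $(a,b)$ outside a set of measure at most $C(d)N\eta\le\delta/2$.
Hence, the law of $(a,b)$ is within $\delta$ of each of its translates.
The average of these translates is the uniform law.
\end{proof}

Next, we show that boundedly many gates permute $a$ in a way that depends arbitrarily on $(b,e)$.

\begin{lemma}[Controlled permutations]\label{lem:group}
There is a number $M_q$, depending only on $q$, with the following property.
For any even permutations $\sigma_{b,e}$ of $\mathcal A$, indexed by $\mathcal B^+\times\mathcal C$, some product of at most $M_q$ gates maps $(a,b,e)$ to $(\sigma_{b,e}a,b,e)$ whenever $b\in\mathcal B^+$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the permutation group on $\mathcal A$ generated by the translations and the maps $\Theta$ from (G3).
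It contains the odd extension of every permutation of $\mathcal A^+$.

We first show that $\mathcal G$ is $2$-transitive.
The orbit of an ordered pair depends only on its difference.
The pairs of distinct squares of $\mathcal A^+$ lie in one orbit, and they realize all nonzero differences whose second coordinate is not $\frac12$.
Any other difference is realized by some $a_1\in\mathcal A^+$ and $a_2\notin\mathcal A^+$ with $a_2\ne-a_1$.
Take $a_3\ne-a_2$ in another row of $\mathcal A^+$ than $a_1$.
The odd extension of the transposition $(a_1\,a_3)$ maps $(a_1,a_2)$ to $(a_3,a_2)$, whose difference is of the first kind.

Let $W$ be the four-element support of some $\Theta$, and let $X=|W\cap\gamma W|$ for a uniformly random $\gamma\in\mathcal G$.
With $\nu=q^2\ge16$, the $2$-transitivity gives
\[
\mathbb EX=\frac{16}\nu>\frac{144}{\nu(\nu-1)}=\mathbb E[X(X-1)].
\]
Thus, $X=1$ for some $\gamma$, and then the commutator of $\Theta$ and $\gamma\Theta\gamma^{-1}$ is a $3$-cycle.
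By Jordan's theorem, a primitive group with a $3$-cycle contains the alternating group \cite[Sec.~3.3]{DM96}.
As $\nu\ge5$, so does every nontrivial normal subgroup of $\mathcal G$.

Consequently, each even permutation $\sigma$ is a product of elements $\gamma\tau\gamma^{-1}$ with translations $\tau$ and $\gamma\in\mathcal G$.
Fix such an expression for each $\sigma$, and a word in the generators for each $\gamma$.
Given $Y\subset\mathcal B^+\times\mathcal C$, we use gates to apply the factors $\gamma^{\pm1}$ for all $(b,e)\in\mathcal B^+\times\mathcal C$, but the factors $\tau$ only for $(b,e)\in Y$.
The result is $\sigma$ on $Y$ and the identity on the rest of $\mathcal B^+\times\mathcal C$.
We do this once for each $\sigma$, with $Y=\{(b,e):\sigma_{b,e}=\sigma\}$.
\end{proof}

\subsection{Rearrangement of images}
\begin{theorem}[Incompressible rearrangement]\label{thm:rearr}
Let $d\ge2$, $k,r\in\N$ and $\eps>0$.
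There is $C=C(d,k,r,\eps)$ with the following property.
Let $n\ge2$, and let $u,u'\colon Q\to\{1,\dots,r\}$ be constant on the $n$-cells and take each value on the same number of cells.
Then there is a volume-preserving diffeomorphism $\psi$ with
\[
|\{u'\circ\psi\ne u\}|\le\eps,\qquad\ell_0(\psi)\le C\log n.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: Reduction to slices.}
We have $u=u'\circ F$ for a permutation $F$ of the cells.
By K\H onig's edge coloring theorem, a permutation of a product of two finite sets is a composition of three permutations that change only the first, the second and the first component, respectively.
Inductively, $F=F_1\circ\dots\circ F_{2d-1}$, where each factor changes only one coordinate.
Errors add up under composition of volume-preserving maps, so it suffices to treat one factor.
After relabeling the coordinates, we may thus assume that $u(\cdot,\zeta)$ and $u'(\cdot,\zeta)$ have the same histogram for every $\zeta$.
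Here, a histogram is the probability vector of the $r$ values.

\emph{Step 2: Transfer to the torus.}
Let $\kappa>0$ be small, and fix an even $q\ge4$ with $\sqrt{2r}/q\le\kappa$.
For $e\in\mathcal C$, consider the even functions $u(\Pi(\cdot),e)$ and $u'(\Pi(\cdot),e)$ on $\T$.
Discard a neighborhood of $O$ of measure $\kappa$, and let $N$ be large.
The squares of $\mathcal B$ that are not contained in it have images of diameter at most $C/N$ under $\Pi$.
Those whose images meet the lines of the $n\times n$ grid thus have total measure at most $Cn/N$.
Hence, for a multiple $N$ of $q$ with $n\le N\le Cn$, each of the two functions agrees outside a set of measure $2\kappa$ with an even function on $\mathcal B$.
We call these functions $\omega_e$ and $\omega'_e$.
As $|D|\ge1-\kappa$, their histograms satisfy $\|\mu_e-\mu_e'\|_1\le12\kappa$.

\emph{Step 3: Equalizing histograms.}
For each $e$, choose $f(a,e)$, $a\in\mathcal A^+$, independently and uniformly in $N^{-1}\Z^2/\Z^2$, and extend $f$ oddly.
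Let $\mu_{b,e}$ be the histogram of $a\mapsto\omega_e(b-f(a,e))$.
On each half of $\mathcal A$, these values are $q^2/2$ independent samples from $\mu_e$.
Therefore,
\[
\mathbb E\|\mu_{b,e}-\mu_e\|_1\le\sum_{i=1}^r\sqrt{2\mu_e(i)}/q\le\kappa.
\]
Fix $f$ such that, for each $e$, the mean of $\|\mu_{b,e}-\mu_e\|_1$ over $b\in\mathcal B^+$ is at most $\kappa$.
Define $f'$ and $\mu'_{b,e}$ in the same way for $\omega'_e$.

\emph{Step 4: Sorting.}
For $b\in\mathcal B^+$, there is a permutation $\sigma_{b,e}$ of $\mathcal A$ with
\[
\omega'_e\bigl(b-f'(\sigma_{b,e}a,e)\bigr)=\omega_e\bigl(b-f(a,e)\bigr)
\]
for all but a fraction $\frac12\|\mu_{b,e}-\mu'_{b,e}\|_1$ of the squares $a$.
Since $q^2>r$, two squares give the same right-hand side, so we can take $\sigma_{b,e}$ even.
Let $\pi$ consist of the gate (G1) for $f$, followed by the gates from Lemma~\ref{lem:group} and the gate (G1) for $-f'$.
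Write $\pi(a,b_0,e)=(a_1,b_1,e)$.
By Steps 2 and 3, for each $e$,
\begin{equation}\label{eq:sorted}
\omega'_e(b_1)=\omega_e(b_0)
\end{equation}
holds for all but a fraction $7\kappa$ of the pairs $(a,b_0)$.
Here, the pairs with $b_0+f(a,e)\notin\mathcal B^+$ are covered by symmetry, as $\pi$ commutes with negation and $\omega_e,\omega_e'$ are even.

\emph{Step 5: Realization.}
Apply Lemma~\ref{lem:gates} with $\delta=\kappa/(M_q+2)$ to the gates of $\pi$.
Their realizations preserve measure, so their composition $\Phi$ satisfies $s\circ\Phi=\pi\circ s$ outside a set of measure $\kappa$.
The points whose state violates \eqref{eq:sorted} have measure at most $7\kappa+\delta\le8\kappa$.
Put
\[
\psi=\Psi^m\circ\Phi\circ\Psi^{-m},
\]
so that $\ell_0(\psi)\le C\log n$.
If $y\in b_0$, then the state of $\Psi^{-m}(y,\zeta)$ has second component $b_0$.
Apart from the exceptional sets, $\psi$ therefore moves $y$ into a square $b_1$ that satisfies \eqref{eq:sorted}.
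Adding the errors from Step 2 and the measure of $Q\setminus(D\times Z)$, we obtain $|\{u'\circ\psi\ne u\}|\le(2d+13)\kappa$.
It remains to choose $\kappa$ small.
\end{proof}

Equivalently, a divergence-free field that vanishes near $\partial Q$ and satisfies $\|v(t)\|_{C^k}\le1$ carries out the rearrangement in time $O(\log n)$.
By Theorem~\ref{thm:lower}(ii), this order is optimal.
For gray-value images, we obtain the following counterpart of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:volume}
Let $T,U\in\BV(\Omega,[0,1])$ be equimeasurable and agree outside $Q$.
For every $\eps\in(0,1)$, there is a divergence-free $v\in\V$ with $\|T\circ\psi_v-U\|_{L^2}\le\eps$ and
\[
\|v\|_\V\le C_\eps\log\bigl(2+\TV(T)+\TV(U)\bigr),
\]
where $C_\eps$ is independent of $T$ and $U$.
\end{corollary}
\begin{proof}
Let $\delta=\eps^2/7$; all norms are those of $L^1(Q)$.
By \eqref{eq:tv}, the cell means $\bar T,\bar U$ are within $\delta$ of $T,U$ for some $2\le n\le C(2+\TV(T)+\TV(U))/\delta$.
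The decreasing rearrangement is an $L^1$ contraction.
Thus, ordering the cells by value gives a permutation $F$ of the cells with $\|\bar T\circ F-\bar U\|\le2\delta$.
Let $u'$ be $\bar T$ rounded down to multiples of $\delta$, and let $u=u'\circ F$.
Then $\|T-u'\|\le2\delta$ and $\|U-u\|\le4\delta$.
Theorem~\ref{thm:rearr} with tolerance $\delta$ yields $\|T\circ\psi-U\|\le7\delta$.
\end{proof}

\section{Regularizing Properties}\label{sec:noise}
Since pixel patterns are cheap, a deformation can also reproduce noise.
Here, we quantify this effect for sparse-angle tomography.

\paragraph{Setting}
Let $d=2$, fix unit vectors $\theta_1,\dots,\theta_p$, and let $\Omega\subset\{|x|<\varrho\}$.
Split $[-\varrho,\varrho]$ into $N$ bins $J_i$ of length $h=2\varrho/N$.
The binned Radon transform is
\[
(K_Nf)_{j,i}=\frac1h\int_{\{x\in\Omega\,:\,x\cdot\theta_j\in J_i\}}f\dx x.
\]
As in \cite{NT21}, we weight the Euclidean inner product of the data by $h$, so that $\|K_Nf\|\le C\|f\|_{L^2}$.
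We observe $g=K_NU+\sigma\xi$, where $\sigma>0$ is fixed and the $\xi_{j,i}$ are independent standard Gaussians.
This noise averages out as $N\to\infty$, but its norm does not tend to zero.
Hence, the vanishing-noise theorem of \cite{NT21} does not apply.

We consider the functional
\begin{equation}\label{eq:general}
J(v,z)=\tfrac12\|K_NR_{v,z}-g\|^2+\lambda_1P(\|v\|_\V)+\lambda_2\mathcal E_2(z).
\end{equation}
Here, $P\colon[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at zero, and $\mathcal E_2\colon L^2(\Omega)\to[0,\infty]$ is arbitrary with $\mathcal E_2(0)=0$.
Model \eqref{eq:model} has $P(s)=s^2/2$ and $\mathcal E_2=\TV$.
The source-free model has $\mathcal E_2(z)=\infty$ for $z\ne0$.
For a global minimizer $(\hat v,\hat z)$, we write
\[
\hat R=R_{\hat v,\hat z},\qquad E=\|K_N(\hat R-U)\|.
\]
Measuring the error on the projections removes the non-uniqueness caused by having few angles.
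Lower bounds for $E$ also bound $\|\hat R-U\|_{L^2}$ from below.
Constants are now allowed to depend on everything except $N$, $\xi$, $\lambda_1$ and $\lambda_2$.
\emph{With high probability} means with probability tending to one as $N\to\infty$.

Up to an additive constant, the data term in \eqref{eq:general} equals $\Delta(R_{v,z})$, where
\[
\Delta(R)=\tfrac12\|K_N(R-U)\|^2-\sigma\langle\xi,K_N(R-U)\rangle.
\]
Regard $\xi_j$ as a step function on $[-\varrho,\varrho]$.
Then
\begin{equation}\label{eq:pairing}
\langle\xi,K_Nf\rangle=\sum_{j=1}^p\int_\Omega f(x)\,\xi_j(x\cdot\theta_j)\dx x.
\end{equation}
By Kolmogorov's maximal inequality, the primitives $\int_{-\varrho}^s\xi_j$ are uniformly bounded by $N^{-2/5}$ with high probability.
Integration by parts in \eqref{eq:pairing} and the law of large numbers thus show that, with high probability,
\begin{equation}\label{eq:noise}
\|\xi\|\le C,\qquad|\langle\xi,K_Nf\rangle|\le CN^{-2/5}\|f\|_{\BV}\quad\text{for all }f\in\BV(\Omega).
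\end{equation}
We work on this event throughout.

\paragraph{Lower bounds}
First, we show that $\lambda_1$ must not be small.

\begin{theorem}[Overfitting]\label{thm:overfit}
Let $U$ be admissible and not constant on $Q$.
There are $c,C>0$ such that, with high probability, the following holds.
For all $\lambda_1\le c/P(C\log N)$ and all $\lambda_2>0$, every minimizer of \eqref{eq:general} satisfies $E\ge c$.
\end{theorem}
\begin{proof}
Choose Lebesgue points $x_0,x_0+e\in Q$ of $U$ with $U(x_0+e)>U(x_0)$ and $e\cdot\theta_1\ne0$, and put $u=U(\cdot+e)-U$.
Let $B$ be a ball around $x_0$ so small that $\int_Bu>0$, that $B$ and $B+e$ lie in $Q$, and that their images under $x\mapsto x\cdot\theta_1$ have positive distance.
Cut $B$ into strips of width $\tau$ along a fixed direction that is transversal to all rays.
One strip $S$ satisfies $\int_Su\ge c\tau$, and each ray meets $S\cup(S+e)$ in length at most $C\tau$.
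Both constants are independent of $\tau$.

Let $S^+=\{x\in S:\xi_1(x\cdot\theta_1)>0\}$, and let $U'$ arise from $U$ by exchanging the values on $S^+$ and $S^++e$.
Then $U'$ is admissible and $\TV(U')\le CN$.
The difference
\[
f=U'-U=u\mathbf 1_{S^+}-(u\mathbf 1_{S^+})(\cdot-e)
\]
satisfies $\|K_Nf\|\le C\tau$.
In \eqref{eq:pairing}, the contribution of $j=1$ and $x\in S$ is $\int_Su(x)\max\{\xi_1(x\cdot\theta_1),0\}\dx x$.
It has mean $(2\pi)^{-1/2}\int_Su$ and variance $O(1/N)$.
For large $N$, the rest of \eqref{eq:pairing} is a linear combination, with coefficients $O(1/N)$, of at most $pN$ noise variables that are independent of $S^+$.
Hence, it tends to zero in probability.
Fixing a small $\tau$, we get with high probability
\[
\Delta(U')\le C\tau^2-c\tau\eqqcolon-3c_0<0.
\]

Apply Theorem~\ref{thm:main} to $U'$ with a small fixed $\eps$.
This gives $v'$ with $\|v'\|_\V\le C\log N$ and $\Delta(R_{v',0})\le-2c_0$.
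If $\lambda_1P(C\log N)\le c_0$, then comparison with $(v',0)$ yields $\Delta(\hat R)\le-c_0$.
As $\Delta(\hat R)\ge-\sigma\|\xi\|E$, we conclude that $E\ge c$.
\end{proof}

Larger values of $\lambda_1$ bias every nonzero deformation, which leads to the next result.

\begin{theorem}[Accuracy excludes deformation]\label{thm:nogo}
In addition, let $T$ be Lipschitz.
There is $C>0$ such that, with high probability, every minimizer of \eqref{eq:general} for any $\lambda_1,\lambda_2>0$ satisfies
\begin{equation}\label{eq:nogo}
\min\{1,P(\|\hat v\|_\V)\}\le P(C\log N)^C\,\bigl(E+N^{-1/5}\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu=c/P(C\log N)$ be the threshold from Theorem~\ref{thm:overfit}.
Since $\mu\to0$, constants can be absorbed into powers of $1/\mu$.
If $\lambda_1\le\mu$ or $E\ge\mu$, the right-hand side of \eqref{eq:nogo} is at least one.
Hence, we assume that $E<\mu<\lambda_1$.

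Theorem~\ref{thm:main} provides $v_\mu$ with $\|R_{v_\mu,0}-U\|_{L^2}\le\mu$ and $\|v_\mu\|_\V\le L\coloneqq C\log(1/\mu)$.
Both $|\Delta(\hat R)|$ and $|\Delta(R_{v_\mu,0})|$ are at most $C\mu$.
Comparison with $(v_\mu,0)$ gives $P(\|\hat v\|_\V)\le P(L)+C\le P(2L)$ for large $N$, so that $\|\hat v\|_\V\le2L$.

For $t\in(0,1)$, put $f=T\circ\psi_{(1-t)\hat v}-T\circ\psi_{\hat v}$.
By \eqref{eq:gronwall} and \eqref{eq:tv}, we have $\|f\|_\infty\le t\mu^{-C}$ and $\|f\|_{\BV}\le\mu^{-C}$.
Convexity gives $P((1-t)s)\le(1-t)P(s)$.
Comparing with $((1-t)\hat v,\hat z)$ and using \eqref{eq:noise}, we obtain
\[
t\mu P(\|\hat v\|_\V)\le\Delta(\hat R+f)-\Delta(\hat R)\le\mu^{-C}\bigl(tE+t^2+N^{-2/5}\bigr).
\]
The choice $t=N^{-1/5}$ proves \eqref{eq:nogo}.
\end{proof}

For model \eqref{eq:model}, the prefactor in \eqref{eq:nogo} is a power of $\log N$.
Suppose that the parameters are chosen, possibly with knowledge of $U$ and $\xi$, such that $E$ decays like a power of $N$.
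Then so does $\|\hat v\|_\V$.
In the limit, the template is not deformed at all, and the source has to explain the entire difference in the data.

\begin{remark}
Let $U=T\circ\psi_{v^\dagger}$ with a divergence-free $v^\dagger\in\V$.
Then Theorems~\ref{thm:overfit} and~\ref{thm:nogo} remain true if \eqref{eq:general} is minimized over divergence-free fields only.
Indeed, $U'$ is equimeasurable with $T$ and is approximated with a fixed $\eps$, so Corollary~\ref{cor:volume} replaces Theorem~\ref{thm:main} in the first proof.
In the second one, $v^\dagger$ replaces $v_\mu$.
\end{remark}

\paragraph{Convergence rates}
The growth of $P$ also governs the attainable rates.

\begin{theorem}[Convergence for white noise]\label{thm:rate}
Let $T\in\BV(\Omega)$, and consider either $\mathcal E_2=\TV$ or the source-free model.
Suppose that $U=R_{v^\dagger,z^\dagger}$ with $\mathcal P^\dagger\coloneqq P(\|v^\dagger\|_\V)+\mathcal E_2(z^\dagger)<\infty$.
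There are $c_1,C_1>0$ such that, for
\[
\lambda_1=\lambda_2=\lambda\coloneqq C_1/P(c_1\log N)+N^{-1/6},
\]
with high probability every minimizer satisfies
\[
E^2\le C\lambda,\qquad\hat{\mathcal P}\coloneqq P(\|\hat v\|_\V)+\mathcal E_2(\hat z)\le\mathcal P^\dagger+CN^{-1/15}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:noise}, we can fix $C_1\ge\frac12\sigma^2\|\xi\|^2+1$.
For large $N$, we then have $J(\hat v,\hat z)\le J(v^\dagger,z^\dagger)\le C_1$.
It follows that $E\le C$, $\|\hat v\|_\V\le c_1\log N$ and $\TV(\hat z)\le C_1N^{1/6}$.
For small $c_1$, \eqref{eq:tv} yields $\TV(\hat R-U)\le CN^{1/6}$.
Summing one projection over all bins shows that $|\int_\Omega(\hat R-U)\dx x|\le CE$.
By the Poincar\'e inequality, $\|\hat R-U\|_{\BV}\le CN^{1/6}$.
Comparing again with $(v^\dagger,z^\dagger)$ and using \eqref{eq:noise}, we get
\[
\tfrac12E^2+\lambda\hat{\mathcal P}\le\lambda\mathcal P^\dagger+CN^{1/6-2/5}\le\lambda\bigl(\mathcal P^\dagger+CN^{-1/15}\bigr).\qedhere
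\]
\end{proof}

\begin{corollary}[Growth of the penalty]\label{cor:growth}
Consider the source-free model with a Lipschitz template.
Let $U=T\circ\psi_{v^\dagger}$ be admissible and not constant on $Q$, and let one of its $p$ projections differ from that of $T$.
With high probability, the following holds:
\begin{enumerate}
\item[(i)] For $P(s)=s^2/2$, the infimum of $E$ over all $\lambda_1>0$ lies between $(\log N)^{-C}$ and $C/\log N$.
\item[(ii)] If $\log P(s)=o(s)$ as $s\to\infty$, then $E\ge N^{-o(1)}$, uniformly in $\lambda_1>0$.
\item[(iii)] For $P(s)=e^{\beta s}-1$ with any $\beta>0$, the rule of Theorem~\ref{thm:rate} gives $E\le N^{-c}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For large $N$, we have $\|K_N(T-U)\|\ge c$.
As $\|\hat R-T\|_\infty\le C\|\hat v\|_\V$, either $E$ or $\|\hat v\|_\V$ is bounded below by a constant.
Thus, \eqref{eq:nogo} gives $E\ge cP(C\log N)^{-C}-N^{-1/5}$, which implies the lower bounds.
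The upper bounds follow from Theorem~\ref{thm:rate}.
\end{proof}

\section{Conclusions}\label{sec:concl}
We determined the order of the LDDMM cost of a topology change.
For norms of finite order, it is logarithmic in both the accuracy and the complexity of the target, and the logarithmic dependence on the complexity survives the constraint of volume preservation.
As a result, the quadratic energy is too weak to give polynomial rates under white noise without suppressing the deformation.
An exponential penalty is strong enough.

These statements concern global minimizers over the full velocity space.
An implementation with few time steps or with a local solver is regularized in additional ways, and need not find the flows constructed here.
Gaussian kernels do not satisfy \eqref{eq:order}, and Remark~\ref{rem:smooth} suggests that they behave differently.
Finally, we have not quantified the dependence on $\eps$ in Theorem~\ref{thm:rearr}.
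It remains open whether smooth incompressible flows achieve the joint bound $C\log(n/\eps)$.

\end{document}
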